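\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}
\title{The Exact Price of Anarchy in One-Sided Matching Markets with Peer Effects and Common House Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Students assigned to houses care about the house they receive and about the friends who share it. Bodine-Baron, Lee, Chong, Hassibi and Wierman modeled these peer effects by a weighted social network and bounded the price of anarchy of exchange-stable matchings in one-sided markets where students agree on house values. They left open whether their bound for weighted networks is tight. We show that it is not. For every vector of common house values and every upper limit on friendship weights, we determine the worst price of anarchy over all networks and quotas exactly. In particular, suppose there are $m$ houses with distinct values, $\lambda$ is the largest weight divided by the smallest gap between values, and $\gamma_m^*\le 1$ is the clustering parameter of the network. Then the earlier bound $1+2(m-1)(\gamma_m^*+q_{max}\lambda)$ improves to $1+\gamma_m^*\max\{2m-2,\,m+2\lambda\}$, in which the largest quota $q_{max}$ does not appear. Our upper bounds extend to vacancies and to students whose values differ by a bounded factor. We also give a tight bound for integer weights and values when all quotas are at least two.
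\end{abstract}

\section{Introduction}

Universities place students in residential houses, departments place faculty in offices, and schools place children in classes. In each case the participants care about who else is placed with them, and two of them who would like to trade places can often do so. An assignment will last only if no such trade remains, so it is natural to ask how much welfare a lasting assignment can lose.

Classical matching theory \cite{GS} leaves out preferences over peers. Baccara, \.Imrohoro\u{g}lu, Wilson and Yariv \cite{BIWY} derived such preferences from a social network, and Bodine-Baron, Lee, Chong, Hassibi and Wierman \cite{BLCHW} developed this approach for many-to-one markets. The latter authors showed that exchange-stable matchings exist. They also bounded the price of anarchy (PoA), which compares the optimal welfare with the welfare of the worst stable matching. Their bounds assume that houses have no preferences, that students agree on the value of each house, and that every place is filled. For $m$ houses and an arbitrary weighted network, their Theorem 6 reads
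\begin{equation}\label{eq:old}
\PoA\le 1+2(m-1)\left(\gamma_m^*+q_{max}\lambda\right),\qquad \lambda=\frac{w_{max}}{D_\Delta}.
\end{equation}
Here $\gamma_m^*$ is the largest fraction of the network's weight that a matching can keep inside houses, $q_{max}$ is the largest quota, $w_{max}$ is the largest weight, and $D_\Delta$ is the smallest gap between house values. Their Theorem 5 gives the tight bound $1+2(m-1)\gamma_m^*$ for unweighted networks with integer house values and quotas at least two, provided that all quotas or all values are equal.

These two bounds are far apart, because $q_{max}$ is at least the average number of students per house. The tightness of \eqref{eq:old} is left open in \cite{BLCHW}, as is the relaxation of the three assumptions. We know of no later improvement of \eqref{eq:old}.

Our approach is to \emph{charge each separated friendship to a friend who would not gain from trading places with the other}. Such a student already has utility at least the value of the other house. A student of low utility can therefore be charged by only a few houses, and the largest possible charge from each house can be computed exactly. This leads to results on (i) the exact worst case for weighted networks, (ii) its dependence on the parameters in \eqref{eq:old}, and (iii) the assumptions that an efficiency bound needs.

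For (i), we define an explicit number $\Lambda$, depending only on the house values and the limit on the weights. One-sided markets with common house values satisfy $\PoA\le1+2\gamma_m^*\Lambda$, and the supremum of their PoA over networks and quotas equals $1+2\Lambda$ (Theorems \ref{thm:upper} and \ref{thm:exact}).

For (ii), it follows that under the hypotheses of \eqref{eq:old},
\[
\PoA\le 1+\gamma_m^*\max\{2m-2,\;m+2\lambda\}
\]
(Theorem \ref{thm:closed}). In particular, the bound for unweighted networks remains valid for weighted ones as long as $\lambda\le m/2-1$, and this threshold is sharp.

For (iii), vacancies leave our upper bounds unchanged. If students' values for each house differ by a factor of at most $\theta$, the leading $1$ becomes $\theta$. The unweighted bound needs neither equal quotas nor equal values, and it is a special case of a tight bound for integer weights (Theorem \ref{thm:integer}). In contrast, Example \ref{ex:two} shows that the restriction to one-sided markets cannot be dropped.

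\section{Model and notation}\label{sec:model}

We use the one-sided model of \cite{BLCHW}. This section sets out the matchings, the network, the utilities, the stability notion and the measure of efficiency.

\paragraph{Matchings}
There is a finite set $S$ of students and a set $H=\{1,\dots,m\}$ of houses, with $m\ge2$. House $h$ has an integer quota $q_h\ge1$, and $\sum_h q_h\ge|S|$. A \emph{matching} $\mu$ gives each student $s$ a house $\mu(s)$ so that the set $\mu(h)$ of residents of $h$ has size at most $q_h$. House $h$ is \emph{full} if $|\mu(h)|=q_h$ and \emph{open} otherwise.

\paragraph{Friendship network}
Friendships have weights $w(s,t)=w(t,s)\in[0,\omega]$, with $w(s,s)=0$. The number $\omega>0$ is any upper limit on the weights, for instance $w_{max}$. Students are \emph{friends} if their weight is positive, and $w(s,X)=\sum_{t\in X}w(s,t)$. Let $E_{in}(\mu)$ and $E_{out}(\mu)$ be the total weights of the edges inside houses and between houses, and let $|E|$ be their sum. The clustering parameter is
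\[
\gamma_m^*=\max_\mu E_{in}(\mu)/|E|,
\]
with $\gamma_m^*=0$ if there are no edges.

\paragraph{Utility functions}
Student $s$ gives house $h$ a value $D_h^s\ge0$ and has utility
\[
U_s(\mu)=D_h^s+w(s,\mu(h)),\qquad h=\mu(s).
\]
Houses have no preferences, except in Example \ref{ex:two}. The market has \emph{disagreement at most $\theta$}, where $\theta\ge1$, if $D_h^s\le\theta D_h^t$ for all $h,s,t$. When $\theta=1$ the values are \emph{common}, and we write $D_h$.

\paragraph{Exchange stability}
A \emph{swap} interchanges two students who live in different houses and moves nobody else.

\begin{definition}
A matching is \textbf{exchange-stable}, or simply \emph{stable}, if (i) no swap strictly benefits one of its two students without hurting the other, and (ii) no student strictly benefits from moving to an open house.
\end{definition}

Condition (ii) is what \cite{BLCHW} expresses through swaps with ``holes.'' Every market has a stable matching \cite[Theorem 2]{BLCHW}.

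\paragraph{Social welfare}
The welfare of $\mu$ is $W(\mu)=\sum_sU_s(\mu)=\sum_sD^s_{\mu(s)}+2E_{in}(\mu)$. The \emph{price of anarchy} of a market is the least $\rho\ge1$ such that $W(\nu)\le\rho W(\mu)$ for every matching $\nu$ and every stable $\mu$. It is infinite if there is no such $\rho$.

\section{Efficiency of stable matchings}\label{sec:eff}

We first place the model among its neighbors, and then state the bounds along with examples that test them. The theorems are proved in Appendix \ref{app:proofs}.

\subsection{Related models}

Without house values and quotas, the market is a symmetric additively separable hedonic game \cite{BJ}. The closest later work is by Bil\`o, Monaco and Moscardelli \cite{BMM}, who fix the coalition sizes and study existence, complexity and efficiency under three kinds of swap stability. One of the three is exchange stability. Their games have no house values, and for real weights it is the house values that make the worst case finite (Theorem \ref{thm:exact}). Theorem \ref{thm:integer} does cover such games when the weights are nonnegative integers and no coalition is a singleton. We claim no novelty for its unweighted case with equal house values and no vacancies, which is in \cite{BLCHW}. Gan, Li and Li \cite{GLL} combine house values with friendships, but study fairness.

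Two ingredients of our proof have relatives elsewhere. Charging an edge to an endpoint who does not want to deviate is a standard way to bound the PoA of one-to-one stable matchings; see \cite{ADN}. The constraint that our charges satisfy, in which a sum is small after any one term is deleted, has the form of envy-freeness up to any good \cite{CKMPSW}. From \cite{BLCHW} we take the parameter $\gamma_m^*$ and the plan of bounding welfare through the weight between houses.

\subsection{Discussion of results}

Suppose a student's utility exceeds the value of another house by $x\ge0$. How much weight can join her to a set of friends in that house, if she would not gain by swapping with any one of them? Lemma \ref{lem:f} shows that the answer is
\begin{equation}\label{eq:f}
f_\omega(x)=\max\left\{j\omega,\ \Big(1+\frac1j\Big)x\right\},\qquad j=\left\lfloor\frac x\omega\right\rfloor+1 .
\end{equation}
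For a vector $D$ of house values with sorted entries $d_1\le\dots\le d_m$, define
\begin{equation}\label{eq:Lambda}
\Lambda(D,\omega)=\max_{1\le k\le m-1}\ \sup_{u>d_{k+1}}\ \frac1u\sum_{i=1}^k f_\omega(u-d_i).
\end{equation}
Since $\max\{\omega,x\}\le f_\omega(x)\le x+\omega$, this quantity is at least $m-1$, and it is finite exactly when $d_2>0$. It equals $m-1$ if $d_1\ge\omega$, that is, if every house is worth at least as much as any single friendship.

Our first theorem allows arbitrary quotas, vacancies and real weights.

\begin{theorem}\label{thm:upper}
Consider a one-sided market with weights in $[0,\omega]$ and disagreement at most $\theta$, in which no student values two houses at zero. Then
\[
\PoA\le\theta+2\gamma_m^*\max_{s\in S}\Lambda(D^s,\omega).
\]
\end{theorem}

For common values, there is no choice of $D$ and $\omega$ for which $\Lambda$ can be replaced by a smaller number.

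\begin{theorem}\label{thm:exact}
Fix $D\in[0,\infty)^m$ and $\omega>0$. Over all one-sided markets with common house values $D$, weights in $[0,\omega]$ and arbitrary quotas,
\[
\sup\PoA=1+2\Lambda(D,\omega).
\]
The supremum is the same over markets without vacancies. It is infinite exactly when at least two houses have value zero.
\end{theorem}

We next express these results in the parameters of \eqref{eq:old}.

\begin{theorem}\label{thm:closed}
Consider a one-sided market with weights in $[0,\omega]$ and disagreement at most $\theta$. Suppose $|D_h^s-D_g^s|\ge D_\Delta>0$ for all $s$ and all $g\ne h$, and let $\lambda=\omega/D_\Delta$. Then
\begin{equation}\label{eq:new}
\PoA\le\theta+\gamma_m^*\max\{2m-2,\ m+2\lambda\}.
\end{equation}
If $\lambda\ge2m-2$, then moreover $\PoA\le\theta+2\lambda\gamma_m^*$.

For fixed $m$ and $\lambda$, the supremum of the PoA over such markets with common values equals $2m-1$ if and only if $\lambda\le m/2-1$. It equals $1+2\lambda$ if $\lambda\ge2m-2$.
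\end{theorem}

With $\theta=1$, the right side of \eqref{eq:new} is at most $1+2(m-1)\gamma_m^*+2\lambda\gamma_m^*$. The term $2(m-1)q_{max}\lambda$ in \eqref{eq:old} therefore shrinks by a factor of at least $(m-1)q_{max}/\gamma_m^*$. For ten houses of ninety students and $\lambda=4$, the bound \eqref{eq:old} exceeds $6480$, whereas \eqref{eq:new} is at most $19$.

It is remarked in \cite{BLCHW}, without details of the construction, that some family of markets has PoA of order $m\gamma_m^*q_{max}\lambda$. By \eqref{eq:new}, $\PoA-1$ is of strictly smaller order whenever $q_{max}\to\infty$ and $\lambda$ is bounded away from zero.

The markets that prove Theorem \ref{thm:exact} have one very large house and $\gamma_m^*$ near $1$. The next two examples address equal quotas and smaller $\gamma_m^*$. In both, $D_\Delta=1$ and $\omega=\lambda$. The first is a weighted adaptation of \cite[Example 2]{BLCHW}.

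\begin{example}[Tightness of \eqref{eq:new} for $\lambda\le m/2-1$]\label{ex:light}
Let every quota be $q$, a multiple of $m$, and put $a=\lambda/m$. The common values are $D_h=h-1$ for $h<m$ and $D_m=aq+m-1$. Start with a matching $\mu$ that fills all houses, and divide each house into $m$ equal blocks numbered $1,\dots,m$. Fix $\tau\in[0,1]$. Join each resident of house $m$ to each student outside it, with weight $a(1-\tau+\tau m)$ if their block numbers agree and $a(1-\tau)$ otherwise. There are no other edges.

A resident of house $m$ has total weight $aq$ to each other house. Hence every swap hurts the student from the higher-valued house, and $\mu$ is stable. We have $E_{in}(\mu)=0$, $|E|=(m-1)aq^2$ and $W(\mu)=q\big(aq+\binom m2\big)$, so
\[
\PoA\ge1+2(m-1)\gamma_m^*\,\frac{aq}{aq+\binom m2}.
\]
At $\tau=1$, grouping by block number gives $\gamma_m^*=1$. At $\tau=0$, a matching that puts $x_h$ members of $\mu(m)$ in house $h$ captures weight $a\sum_hx_h(q-x_h)$. This is largest when every $x_h=q/m$, so $\gamma_m^*=1/m$. By continuity, every value in $[1/m,1]$ occurs for some $\tau$. Letting $q\to\infty$ shows that, for $\theta=1$, the bound \eqref{eq:new} is tight at every such value of $\gamma_m^*$.

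For $\theta>1$, add $(m-1)q$ places to house $1$ and fill them with friendless students whose values are $\theta D_h$. The matching stays stable and its welfare is unchanged. Putting all the original students in house $1$ and the new students elsewhere gives welfare $\theta W(\mu)+2|E|$. The ratio tends to $\theta+2(m-1)$, which is \eqref{eq:new} with $\gamma_m^*=1$.
\end{example}

\begin{example}[Equal quotas and $\lambda\ge m$]\label{ex:heavy}
Let $D_h=h-1$, and let $\mu$ fill $m$ houses of large quota $q$. Make house $h$ a clique with weights $(m-D_h)/(q-1)$, so that every student has utility $m$. Fix $p\in\{1,\dots,m-1\}$. In each house $g<m$ choose $p$ \emph{hubs}, indexed by the residues modulo $p$. For $g<h$, join hub $h\bmod p$ of house $g$ to every resident of $h$ with weight $\lambda$.

Consider a swap of $s\in\mu(g)$ and $t\in\mu(h)$ with $g<h$. If $s$ is the hub joined to $h$, then $t$ is left without friends in her new house. Otherwise $s$ is. That student's utility falls below $m$, so $\mu$ is stable.

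For each of the $p$ highest houses, swap the hubs joined to it from below with distinct non-hub residents. These hubs are all distinct. As $q\to\infty$, the weight inside houses grows by
\[
q\lambda\sum_{h=m-p+1}^m(h-1)-O(1)\ \ge\ \frac{q\lambda pm}2-O(1).
\]
Since $W(\mu)=m^2q$, we get $\PoA\ge1+p\lambda/m-o(1)$.

Next, $E_{in}(\mu)\le m^2q/2$ and $E_{out}(\mu)=\binom m2q\lambda$. No matching captures more than $(m-1)pq\lambda$ of the latter weight, since each hub has fewer than $q$ housemates. It follows that $p/(2m)-o(1)\le\gamma_m^*\le4p/m$, and hence
\[
\PoA\ge1+\gamma_m^*\lambda/4-o(1).
\]
\end{example}

The construction in Example \ref{ex:light} is valid for every $\lambda$. Together, the two examples show that $\gamma_m^*(m+\lambda)$ is the correct worst-case order of $\PoA-1$ for common values, even with equal quotas, at every scale of $\gamma_m^*$ from $1/m$ to $1$.

Our last theorem treats integer data, for which several houses may have value zero.

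\begin{theorem}\label{thm:integer}
Let $\omega$ be a positive integer. Consider a one-sided market with weights in $\{0,1,\dots,\omega\}$, integer house values, disagreement at most $\theta$, and all quotas at least $2$. Then
\[
\PoA\le\theta+2(m-1)\,\omega\,\gamma_m^*.
\]
For every $m$ and $\omega$, the supremum of the PoA over such markets with common values is $1+2(m-1)\omega$.
\end{theorem}

Setting $\omega=\theta=1$ gives Theorem 5 of \cite{BLCHW}, without its hypothesis of equal quotas or equal values, and with vacancies allowed.

We make two further observations. First, the upper bounds in Theorems \ref{thm:upper} and \ref{thm:closed} use less than exchange stability. They need only that no two \emph{friends} both gain \emph{strictly} from a swap, and that nobody gains by moving to an open house. They therefore apply to the outcome of any swap process that runs until these moves are exhausted, even if strangers never negotiate.

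Second, no bound depending only on $m$, the house values and $\omega$ holds in the two-sided model of \cite{BLCHW}. In that model houses have utilities, which count toward welfare, and a house vetoes any swap that lowers its utility.

\begin{example}[Two-sided markets]\label{ex:two}
Take two houses with even quota $q$ and common values $1$ and $2$. Let the network be the unweighted complete bipartite graph $K_{q,q}$. Here $\Lambda=1$, so the one-sided PoA is at most $3$.

Now give the students distinct positive scores that sum to $1$, and let the utility of a house be the total score of its residents. Every swap hurts one of the houses, so every matching is two-sided exchange-stable. Separating the two sides of the graph gives welfare $3q+1$, while mixing them evenly gives $q^2+3q+1$. The ratio is unbounded.
\end{example}

\section{Concluding remarks}

In one-sided markets with common house values, the worst price of anarchy over networks and quotas is $1+2\Lambda(D,\omega)$. When the values are distinct, the worst case for given $m$ and $\lambda$ has order $m+\lambda$, however large the houses are. Of the three assumptions behind the efficiency bounds of \cite{BLCHW}, full occupancy is unnecessary, common values can be relaxed to bounded disagreement, and one-sidedness is needed.

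Two questions remain. Our exact formula is a supremum over quotas. For equal quotas and $\lambda>m/2-1$, we have found the worst case only up to a constant factor. Also, we have shown that the dependence on $\theta$ in \eqref{eq:new} is tight only for $\lambda\le m/2-1$. An exact formula for students who disagree would be a natural next step.

\appendix

\section{Proofs of the PoA theorems}\label{app:proofs}

In the upper bound proofs, $\mu$ is a stable matching and $U_s=U_s(\mu)$. The words ``open'' and ``full'' refer to $\mu$. Stability gives
\begin{equation}\label{eq:open}
D_g^s+w(s,\mu(g))\le U_s\qquad\text{for every open house }g\ne\mu(s).
\end{equation}
Among $\mu(s)$ and the open houses, let $p(s)$ be one that $s$ values most. Put
\[
P_s=D^s_{p(s)},\qquad v_s=P_s-D^s_{\mu(s)}.
\]
Then $v_s\ge0$, and $P_s\le U_s$ by \eqref{eq:open}. Without vacancies, $p(s)=\mu(s)$ and $v_s=0$.

\subsection{Proof of Theorem \ref{thm:upper}}

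The first lemma reduces the theorem to a bound on the weight between houses.

\begin{lemma}\label{lem:reduce}
Suppose the disagreement is at most $\theta$ and $E_{out}(\mu)+\sum_sv_s\le C\,W(\mu)$. Then $W(\nu)\le(\theta+2\gamma_m^*C)\,W(\mu)$ for every matching $\nu$.
\end{lemma}

\begin{proof}
Starting from $\mu$, move students from houses with $|\mu(h)|>|\nu(h)|$ to houses with $|\mu(h)|<|\nu(h)|$, until the occupancies equal those of $\nu$. Call the result $\pi$. Every receiving house is open, so $D^s_{\pi(s)}\le P_s$ for all $s$. Pairing the members of $\nu(h)$ with those of $\pi(h)$ for each $h$ gives
\[
\sum_sD^s_{\nu(s)}\le\theta\sum_sD^s_{\pi(s)}\le\theta\sum_sP_s.
\]
Next, $2E_{in}(\mu)=\sum_s(U_s-D^s_{\mu(s)})=\sum_s(U_s-P_s)+\sum_sv_s$. Hence
\begin{align*}
2E_{in}(\nu)\le2\gamma_m^*|E|
&=\gamma_m^*\sum_s(U_s-P_s)+\gamma_m^*\Big(2E_{out}(\mu)+\sum_sv_s\Big)\\
&\le\theta\sum_s(U_s-P_s)+2\gamma_m^*C\,W(\mu),
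\end{align*}
using $\gamma_m^*\le1\le\theta$, $P_s\le U_s$ and $v_s\ge0$. Adding the two bounds proves the lemma.
\end{proof}

The second lemma is the charging argument.

\begin{lemma}\label{lem:charge}
Suppose no student values two houses at zero, and let $\Lambda=\max_s\Lambda(D^s,\omega)$. Then $E_{out}(\mu)+\sum_sv_s\le\Lambda\,W(\mu)$.
\end{lemma}

\begin{proof}
If two friends live in different houses, at least one of them does not strictly gain from their swap. Charge their edge to one such student. For $g\ne\mu(s)$, let $c_s(g)$ be the total weight of the edges from $s$ to $\mu(g)$ that are charged to $s$. Then $E_{out}(\mu)=\sum_s\sum_{g\ne\mu(s)}c_s(g)$, so it suffices to prove, for each $s$, that
\begin{equation}\label{eq:student}
v_s+\sum_{g\ne\mu(s)}c_s(g)\le\Lambda U_s.
\end{equation}

Suppose the edge from $s$ to $t\in\mu(g)$ is charged to $s$. Their swap would give $s$ utility $D_g^s+w(s,\mu(g))-w(s,t)$, and this is at most $U_s$. Therefore
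\begin{equation}\label{eq:refuse}
0\le c_s(g)-w(s,t)\le U_s-D_g^s.
\end{equation}
Let $K=\{g\in H:D_g^s\le U_s\}$, which contains both $\mu(s)$ and $p(s)$. By \eqref{eq:refuse}, $c_s(g)=0$ for $g\notin K$. Since \eqref{eq:refuse} holds for every edge counted in $c_s(g)$, Lemma \ref{lem:f} gives
\[
c_s(g)\le f_\omega(U_s-D_g^s)\qquad\text{for }g\in K\setminus\{\mu(s)\}.
\]
If $p(s)\ne\mu(s)$, then $p(s)$ is open, and \eqref{eq:open} gives $c_s(p(s))\le U_s-P_s$. In that case
\[
v_s+c_s(p(s))\le U_s-D^s_{\mu(s)}\le f_\omega(U_s-D^s_{\mu(s)}).
\]
If $p(s)=\mu(s)$, then $v_s=0$. In both cases,
\begin{equation}\label{eq:K}
v_s+\sum_{g\ne\mu(s)}c_s(g)\le\sum_{g\in K\setminus\{p(s)\}}f_\omega(U_s-D_g^s).
\end{equation}

Write $|K|=k+1$. If $k=0$, the right side is zero and \eqref{eq:student} holds. Otherwise let $d_1\le\dots\le d_m$ be the sorted values of $s$. The houses in $K$ have values $d_1,\dots,d_{k+1}$, and $U_s\ge d_{k+1}>0$. By Lemma \ref{lem:shape}, $f_\omega$ is nondecreasing, so the right side of \eqref{eq:K} is at most $\sum_{i=1}^kf_\omega(U_s-d_i)$. This sum is at most $\Lambda U_s$ by \eqref{eq:Lambda}, where the case $U_s=d_{k+1}$ follows from the continuity of $f_\omega$.
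\end{proof}

Theorem \ref{thm:upper} follows from Lemmas \ref{lem:reduce} and \ref{lem:charge} with $C=\Lambda$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

When $\Lambda(D,\omega)$ is finite, the upper bound follows from Theorem \ref{thm:upper} with $\theta=1$. When it is infinite, no upper bound is needed. The construction below gives the lower bound in both cases.

Number the houses so that $D_1\le\dots\le D_m$. Fix $k\in\{1,\dots,m-1\}$, put $b=k+1$, and choose $u'>u>D_b$. For each $g\le k$, Lemma \ref{lem:f} provides an integer $r_g\ge1$ and a weight $a_g\in(0,\omega]$ with
\begin{equation}\label{eq:hubs}
r_ga_g=f_\omega(u-D_g),\qquad D_g+(r_g-1)a_g\le u.
\end{equation}
For large $N$, define a market and a matching $\mu$ as follows, with each quota equal to the number of residents.
\begin{itemize}
\item House $b$ has $N$ residents. They form a clique with weights $\varepsilon=(u'-D_b)/(N-1)\le\omega$, so each has utility $u'$.
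\item Each house $g\le k$ has $r_g$ residents, called hubs. Each is joined with weight $a_g$ to every resident of $b$, and has no other friends.
\item Each house $g>b$ has one resident, who has no friends.
\end{itemize}
To verify stability, we consider three kinds of swap.

\emph{Case 1: neither student lives in $b$.} Neither has a friend as a housemate before or after the swap. Their utilities change by opposite amounts, so one cannot gain unless the other loses.

\emph{Case 2: a resident of $b$ swaps with a hub in $g\le k$.} By \eqref{eq:hubs}, the resident of $b$ obtains $D_g+(r_g-1)a_g\le u<u'$, and so loses.

\emph{Case 3: a resident of $b$ swaps with the student in $g>b$.} If $D_g>D_b$, the friendless student loses. If $D_g=D_b$, the resident of $b$ obtains $D_b<u'$ and loses.

Thus $\mu$ is stable, and $W(\mu)=Nu'+O(1)$ as $N\to\infty$.

Let $R=\sum_{g\le k}r_g$ and $F=\sum_{g\le k}f_\omega(u-D_g)$. Form $\nu$ by swapping the $R$ hubs with $R$ residents of $b$. Each of the $N-R$ residents who stay has utility $u'-R\varepsilon+F$. The hubs together have utility at least $(N-R)F$. Hence $W(\nu)\ge N(u'+2F)-O(1)$. Letting $N\to\infty$ and then $u'\downarrow u$ gives
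\[
\sup\PoA\ge1+\frac2u\sum_{g=1}^kf_\omega(u-D_g).
\]
Taking the supremum over $k$ and $u$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:closed}}

Dividing all weights and values by $D_\Delta$ changes neither the PoA nor $\gamma_m^*$. We may therefore assume that $D_\Delta=1$ and $\omega=\lambda$. Each student's sorted values then satisfy $d_i\ge i-1$. Since $f_\lambda$ is nondecreasing, $\Lambda(D^s,\lambda)\le L$, where
\[
L=\Lambda\big((0,1,\dots,m-1),\lambda\big)=\max_{1\le k\le m-1}\ \sup_{u>k}\frac{F_k(u)}u,
\qquad F_k(u)=\sum_{i=0}^{k-1}f_\lambda(u-i).
\]
Theorem \ref{thm:upper} gives $\PoA\le\theta+2\gamma_m^*L$. Combined with Theorem \ref{thm:exact}, this shows that the supremum over markets with common values is $1+2L$. It remains to estimate $L$, using Lemma \ref{lem:shape}.

Since $f_\lambda(x)\le x+\lambda$, for $u>k$ we have
\[
\frac{F_k(u)}u\le k+\frac ku\Big(\lambda-\frac{k-1}2\Big)\le\max\Big\{k,\ \lambda+\frac{k+1}2\Big\}.
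\]
Thus $L\le\max\{m-1,\lambda+m/2\}$, which proves \eqref{eq:new}.

Since $f_\lambda(x)-x\to\lambda$ as $x\to\infty$,
\[
F_{m-1}(u)-(m-1)u\longrightarrow(m-1)\Big(\lambda-\frac{m-2}2\Big)\qquad(u\to\infty).
\]
Hence $L\ge m-1$, with strict inequality if $\lambda>m/2-1$. Together with the upper bound, this shows that $L=m-1$ if and only if $\lambda\le m/2-1$.

Finally, $f_\lambda(x)\le\max\{\lambda,2x\}$ gives
\[
\frac{F_k(u)}u\le\frac ku\max\{\lambda,2u\}\le\max\{\lambda,2k\}.
\]
In the other direction, $F_1(u)/u\ge\lambda/u$, which tends to $\lambda$ as $u\downarrow1$. So $L=\lambda$ when $\lambda\ge2m-2$, and the remaining claims follow. \qed

\subsection{Proof of Theorem \ref{thm:integer}}

Here we follow \cite{BLCHW} in treating one pair of houses at a time. Let $E_{gh}$ be the weight between $\mu(g)$ and $\mu(h)$, and let $W_h=\sum_{s\in\mu(h)}U_s$.

\begin{lemma}\label{lem:pair}
Under the hypotheses of Theorem \ref{thm:integer}, any two distinct full houses $g,h$ satisfy $E_{gh}\le\omega(W_g+W_h)$.
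\end{lemma}

\begin{proof}
For $s\in\mu(h)$ and $t\in\mu(g)$, put
\[
z_s=D_g^s+w(s,\mu(g)),\qquad z_t=D_h^t+w(t,\mu(h)).
\]
A swap gives these two students utilities $z_s-w(s,t)$ and $z_t-w(s,t)$. Call a student $y$ in either house \emph{eager} if $z_y>\omega U_y$. Let $A\subseteq\mu(h)$ and $B\subseteq\mu(g)$ be the sets of eager students, and assume by symmetry that $|A|\ge|B|$. If $B$ is empty, then $E_{gh}\le\sum_{t\in\mu(g)}z_t\le\omega W_g$. So assume that both sets are nonempty.

An eager student $y$ is not hurt by any swap between the two houses. This is clear if $U_y=0$. If $U_y\ge1$, integrality shows that her new utility is at least $\omega U_y+1-\omega\ge U_y$. Stability therefore forces both students to be indifferent to any swap between $A$ and $B$:
\begin{equation}\label{eq:tie}
w(s,t)=z_s-U_s=z_t-U_t\ge1\qquad(s\in A,\ t\in B).
\end{equation}
In particular $z_s\le U_s+\omega\le\omega U_s+\omega$ for $s\in A$, and so
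\[
E_{gh}\le\sum_{s\in\mu(h)}z_s\le\omega W_h+\omega|A|.
\]

It remains to show that $W_g\ge|A|$. Fix $s\in A$. For $t\in B$, equation \eqref{eq:tie} gives
\[
U_t=z_t-w(s,t)\ge w(t,A\setminus\{s\})\ge|A|-1.
\]
For $t\in\mu(g)\setminus B$ we have $U_t\ge1$. Indeed, $U_t=0$ would imply $z_t=0$ and hence $w(s,t)=0$. The swap of $s$ and $t$ would then benefit $s$ without hurting $t$.

If $|A|=1$, then $|B|=1<q_g$, so some resident of $g$ lies outside $B$ and $W_g\ge1$. If $|A|\ge2$, then each of the $q_g\ge2$ residents of $g$ has utility at least $1$, and one has utility at least $|A|-1$. In both cases $W_g\ge|A|$.
\end{proof}

For $g\ne\mu(s)$, now let $c_s(g)=\omega U_s$ if $g$ is full and $c_s(g)=U_s-D_g^s$ if $g$ is open. By \eqref{eq:open}, $0\le c_s(g)\le\omega U_s$. For any two distinct houses,
\[
E_{gh}\le\sum_{s\in\mu(h)}c_s(g)+\sum_{t\in\mu(g)}c_t(h).
\]
This is Lemma \ref{lem:pair} if both are full, and it follows from \eqref{eq:open} if either is open. If $v_s>0$, then $p(s)\ne\mu(s)$ is open, and $v_s+c_s(p(s))=U_s-D^s_{\mu(s)}\le\omega U_s$. Summing gives
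\[
E_{out}(\mu)+\sum_sv_s\le\sum_s\Big(v_s+\sum_{g\ne\mu(s)}c_s(g)\Big)\le(m-1)\,\omega\,W(\mu).
\]
Lemma \ref{lem:reduce} now gives the upper bound.

For the lower bound, let all house values be zero and all houses be full. House $m$ holds an even number $N$ of students, paired by edges of weight $1$. Every other house holds three students: a pair joined by an edge of weight $1$, and a hub joined with weight $\omega$ to all residents of house $m$.

A paired student outside house $m$ falls from utility $1$ to $0$ in any swap. So does a resident of house $m$ who swaps with a hub. Two hubs who swap both stay at $0$. The matching is therefore stable, and its welfare is $N+2(m-1)$. Swapping all the hubs into house $m$ gives welfare $N+2(m-1)\omega N-O(1)$. The ratio tends to $1+2(m-1)\omega$ as $N\to\infty$. \qed

\section{Technical lemmas}

The two lemmas below collect the facts about $f_\omega$ that were used above. In both proofs $j=\lfloor x/\omega\rfloor+1$, so that $(j-1)\omega\le x<j\omega$.

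\begin{lemma}\label{lem:f}
Let $x\ge0$. If $a_1,\dots,a_r\in(0,\omega]$ have sum $T$, and $T-a_i\le x$ for every $i$, then $T\le f_\omega(x)$. Conversely, there are an integer $r\ge1$ and $a\in(0,\omega]$ such that $ra=f_\omega(x)$ and $(r-1)a\le x$.
\end{lemma}

\begin{proof}
If $r\le j$, then $T\le j\omega$. If $r\ge j+1$, adding the $r$ inequalities gives $(r-1)T\le rx$, so $T\le(1+1/j)x$. For the converse, take $(r,a)=(j,\omega)$ if $f_\omega(x)=j\omega$. Otherwise $x>0$, and we take $(r,a)=(j+1,x/j)$.
\end{proof}

\begin{lemma}\label{lem:shape}
The function $f_\omega$ is continuous and nondecreasing on $[0,\infty)$. It satisfies
\[
\max\{\omega,x\}\le f_\omega(x)\le x+\omega,\qquad f_\omega(x)\le\max\{\omega,2x\},
\]
and $f_\omega(x)-x\to\omega$ as $x\to\infty$.
\end{lemma}

\begin{proof}
On $[(j-1)\omega,j\omega)$ the function is the maximum of a constant and an increasing linear function. Its left limit at $j\omega$ is $(j+1)\omega=f_\omega(j\omega)$. This proves continuity and monotonicity.

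The lower bound is immediate from \eqref{eq:f}. The bound $x+\omega$ follows from $j\omega\le x+\omega$ and $x/j<\omega$. For the bound $\max\{\omega,2x\}$, note that $(1+1/j)x\le2x$, and that $j\omega\le2(j-1)\omega\le2x$ when $j\ge2$. Finally,
\[
\omega\ge f_\omega(x)-x\ge x/j\ge(1-1/j)\,\omega,
\]
and $j\to\infty$ as $x\to\infty$.
\end{proof}

\end{document}
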